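\documentclass[11pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\noindent\textbf{Proof}.}{\hspace{\fill}$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\lin}{\mathrm{lin}}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}

\begin{document}

\title{Multiplier-independent second-order conditions for semilinear parabolic control problems with a tame junction set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} {\small We study semilinear parabolic control problems with a box constraint and a mixed constraint, assuming that the mixed constraint is separated from the lower control bound. It may be active together with the upper bound, and the set of multipliers can then be infinite-dimensional. Khanh and Kien proved, under an additional sign condition, a second-order necessary condition whose multiplier depends on the critical direction. We remove the sign condition. Under a geometric hypothesis on a junction set, we then show that all multipliers, after an explicit normalization, give the same Hessian on the critical cone. Hence each of them satisfies the necessary condition in all the directions considered by Khanh and Kien, and each of them characterizes quadratic growth with the exact constant. The hypothesis holds if the strongly active set is open with piecewise $C^1$ boundary. It also holds for smooth data with $L_{uu}>0$ under a nondegeneracy condition on the data alone. The proof rests on a unique continuation theorem for a pair of functions, each of which solves a parabolic equation only where the other is nonzero.}

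\medskip
\noindent{\bf Key words.} Second-order optimality conditions, nonunique multipliers, mixed pointwise constraints, semilinear parabolic control, unique continuation.

\noindent{\bf AMS Subject Classifications.} 49K20, 35K58, 35B60

\section{Introduction}

Let $\Omega\subset\R^N$, $N\ge2$, be a bounded connected open set with $C^2$ boundary, and put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. This paper concerns the following problem for a control $u\in L^\infty(Q)$ and its state $y$:
\begin{align}
&J(y,u):=\int_Q L(x,t,y,u)\,dxdt\to\inf \label{P1}\\
&\text{s.t.}\notag\\
&y_t+Ay+f(y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0,\label{P2}\\
&g(x,t,y)+\epsilon u\le0,\qquad a\le u\le b\qquad\text{a.e. in }Q.\label{P3}
\end{align}
Here $Ay=-\sum_{i,j}D_j(a_{ij}(x)D_iy)$, $y_0\in H^1_0(\Omega)\cap L^\infty(\Omega)$, $\epsilon>0$ and $a<b$. The set of feasible pairs is called $\Phi$. Local optimality refers to the $L^\infty$ norm of the control.

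Multipliers which are functions have been obtained for mixed constraints by Bergounioux and Tr\"oltzsch \cite{BT}, Arada and Raymond \cite{AR}, R\"osch and Tr\"oltzsch \cite{RT}, and Casas and Tr\"oltzsch \cite{CT}. Second-order conditions for parabolic problems with one mixed constraint and no additional box constraint are given in \cite{KK1} and, on an infinite horizon, in \cite{Kh}. The work closest to ours is that of Khanh and Kien \cite{KK}, who treat \eqref{P1}--\eqref{P3} for $N=2,3$. They assume a separation condition and the sign condition
\begin{equation}\label{sign}
f'(\bar y)\ge-\epsilon^{-1}g_y(x,t,\bar y)\ge0 .
\end{equation}
Their main result \cite[Theorem 3.1]{KK} says that at a local solution $(\bar y,\bar u)$, \emph{for each critical direction there is a bounded multiplier} whose Hessian is nonnegative in that direction. Their sufficient condition \cite[Theorem 3.2]{KK}, in contrast, needs one multiplier for all directions.

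The distinction arises because $u\le b$ and $g+\epsilon u\le0$ can be active on the same set, so that the multiplier need not be unique (Example \ref{ex}). Robinson's constraint qualification, which is used in \cite{KK}, does not allow one to exchange the quantifiers. Even in finite dimensions, examples of Arutyunov and Anitescu show that there may be no multiplier which works in all directions; see \cite{An}. In nonlinear programming the exchange is possible under constant rank assumptions \cite{AES,A26}, but these results concern finitely many constraints.

We improve \cite[Theorem 3.1]{KK} as follows. Throughout, the $a_{ij}$ are Lipschitz and the separation condition is kept.
\begin{itemize}
\item The conclusion of \cite[Theorem 3.1]{KK} holds without \eqref{sign}, for all $N\ge2$, and on the $L^2$ closure of the cone used there. This admits the usual regularization $y+\epsilon u\le c$ of an upper state bound, which \eqref{sign} excludes.
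\item Under a geometric hypothesis $(H5)$, all normalized multipliers have the same Hessian on the $L^2$ critical cone. So the necessary condition holds \emph{for every normalized multiplier and every direction} of the closure just mentioned (Theorem \ref{T1}). Any multiplier can be normalized, and the normalization is void if $g_y\neq0$.
\item Under $(H5)$, the problem has the same modulus of quadratic growth as its linear-quadratic approximation formed with any normalized multiplier (Theorem \ref{T2}). This gives a condition which is necessary and sufficient for quadratic growth.
\end{itemize}
Hypothesis $(H5)$ holds, for example, if the strongly active set is open with piecewise $C^1$ boundary. The set where the two constraints overlap may then be any measurable set. We do not know whether $(H5)$ can be dropped altogether.

The first item uses the classical method of exact penalization and duality \cite{Io,BS}. The new ingredient is Proposition \ref{pair}. A critical linearized state $z$ and a difference $\psi$ of two adjoint states each solve a homogeneous parabolic equation where the other one is nonzero. From the unique continuation theorem of Escauriaza, Fern\'andez and Vessella \cite{EFV} and a category argument we deduce that $z\psi=0$.

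Section 2 contains this proposition and some linear theory. The optimality conditions are proved in Section 3. Section 4 gives conditions on the data which imply $(H5)$.

\section{Auxiliary results}

\subsection{State equation and linear equations}

We write $\|\cdot\|_p$ for the norm of $L^p(Q)$, $\nabla$ for the spatial gradient, and $\chi_M$ for the characteristic function of $M$. For $M\subset Q$ we put $M_t=\{x:(x,t)\in M\}$. The space $W^{2,1}_p$ consists of the functions with $w,w_t,\nabla w,\nabla^2w\in L^p$. We assume:

\medskip
\noindent$(H1)$ The coefficients $a_{ij}=a_{ji}$ are Lipschitz on $\overline\Omega$ and uniformly elliptic.

\noindent$(H2)$ $f\in C^2(\R)$ and $f'$ is bounded from below.
\medskip

In \cite{KK} the coefficients are only stated to be bounded, but the $H^2$ regularity used there needs an assumption such as $(H1)$; compare \cite{Kh}.

The following facts are standard; see \cite{LSU}. For $u\in L^\infty(Q)$, equation \eqref{P2} has a unique solution $y_u\in W^{2,1}_2(Q)\cap L^\infty(Q)$, and $\|y_u\|_\infty$ is bounded in terms of $\|u\|_\infty$. For $c\in L^\infty(Q)$, the solution of $z_t+Az+cz=v$ with zero initial and boundary values satisfies
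\begin{equation}\label{Lp}
\|z\|_p\le Te^{T\|c\|_\infty}\|v\|_p\qquad(1\le p\le\infty).
\end{equation}
The map $v\mapsto z$ is bounded from $L^p(Q)$ to $W^{2,1}_p(Q)$ for $2\le p<\infty$, and it is compact in $L^2(Q)$. The same holds for the backward equation. Estimate \eqref{Lp} also applies to an inequality $|z_t+Az|\le C|z|+|v|$, since this can be written as an equation with $\|c\|_\infty\le C$ and a right-hand side bounded by $|v|$.

If $w\in W^{2,1}_p$ for all $p<\infty$, then $w$ and $\nabla w$ are locally H\"older continuous. For $w\in W^{2,1}_2$ we have
\begin{equation}\label{level}
w_t=0,\quad\nabla w=0,\quad\nabla^2w=0\qquad\text{a.e. on }\{w=0\}.
\end{equation}
We also need two known uniqueness results.

\begin{lemma}\label{UC}
Assume $(H1)$. Let $B\subset\Omega$ be open and connected, $I=(t_1,t_2)$ and $w\in W^{2,1}_2(B\times I)$.

\noindent$(a)$ Suppose that $|w_t+Aw|\le C|w|$ a.e., or that $|-w_t+Aw|\le C|w|$ a.e. Then for every $t\in I$, either $w(t)=0$ in $B$ or $w(t)\ne0$ a.e. in $B$.

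\noindent$(b)$ If $B=\Omega$, $w=0$ on $\partial\Omega\times I$, $|w_t+Aw|\le C|w|$ a.e. and $w(t_2)=0$, then $w=0$.
\end{lemma}

Part $(a)$ follows from \cite[Theorem 2]{EFV}. The two-sphere one-cylinder inequality there propagates vanishing on an open set through $B$. If $w(t)$ does not vanish identically, then $|w(t)|$ is locally a Muckenhoupt weight, hence positive a.e. Part $(b)$ is the backward uniqueness theorem of Lions and Malgrange \cite{LM}.

\subsection{Unique continuation for a pair of functions}

For a unit vector $\xi\in\R^N$ let $\pi_\xi(x,t)=(x-(x\cdot\xi)\xi,t)$. We call a subset of $\R^{N+1}$ \emph{tame} if it is covered by countably many compact sets $K$, each of which has one of the following properties:
\begin{itemize}
\item[$(t_1)$] $\pi_\xi$ is injective on $K$ for some $\xi$;
\item[$(t_2)$] $\pi_\xi(K)$ has $N$-dimensional measure zero for every $\xi$.
\end{itemize}
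By Tietze's theorem, a set of type $(t_1)$ lies in a continuous graph $x_N=h(x',t)$ in rotated space coordinates. In particular, tame sets are null sets.

Every $C^1$ hypersurface of $\R^{N+1}$ is tame. Indeed, $(t_1)$ holds near each point where the normal is not parallel to the $t$-axis. The remaining points are critical for the restriction of every $\pi_\xi$ to the hypersurface, so Sard's theorem gives $(t_2)$.

Let $z\in W^{2,1}_2(Q)$ and $\psi\in\bigcap_{p<\infty}W^{2,1}_p(Q)$ vanish on $\Sigma$, let $\psi(T)=0$, and suppose that
\begin{align}
|z_t+Az|&\le C|z|\qquad\text{a.e. on }\{\psi\ne0\},\label{z}\\
|-\psi_t+A\psi|&\le C|\psi|\qquad\text{a.e. on }\{z\ne0\}.\label{psi}
\end{align}
Let $R_z$ be the largest open subset of $Q$ in which the inequality in \eqref{z} holds a.e. Define $R_\psi$ in the same way from \eqref{psi}, and put $S=Q\setminus(R_z\cup R_\psi)$.

\begin{proposition}\label{pair}
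Assume $(H1)$, \eqref{z} and \eqref{psi}. If $S$ is tame and lies in the closure of the interior of $\{\psi=0\}$, then $z\psi=0$ a.e. in $Q$.
\end{proposition}

\begin{proof}
The map $t\mapsto z(t)\psi(t)$ is continuous with values in $L^2(\Omega)$. Suppose that it is not identically zero, and let $I_0=(t_1,t_2)$ be a component of $\{t\in(0,T):z(t)\psi(t)\not\equiv0\}$. Put $Q'=\Omega\times I_0$. Closures and boundaries of subsets of $Q'$ and of $\Omega$ are taken relative to these sets.

Let $E$ be the union of all open cylinders $B\times I\subset Q'$ such that $z(t)\psi(t)\neq0$ a.e. in $B$ for every $t\in I$. Then $E$ is open and $E\subset R_z\cap R_\psi$.

\medskip
\noindent\textbf{Step 1.} Properties of $E$.

By \eqref{level}, $\psi\ne0$ a.e. in the open set $\{(\psi,\nabla\psi)\neq0\}$. This set therefore lies in $R_z$, and so
\begin{equation}\label{cauchy}
\psi=0,\quad\nabla\psi=0\qquad\text{on }S.
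\end{equation}

Let $(x_0,t_0)\in Q'\setminus S$, and assume that there is no neighborhood of $x_0$ in which $z(t_0)\psi(t_0)=0$ a.e. We claim that $(x_0,t_0)\in E$. Choose a ball $B$ and an interval $I$ such that $B\times I$ contains the point and lies in $R_z$ or in $R_\psi$. After shrinking $I$, we have $z(t)\psi(t)\not\equiv0$ in $B$ for all $t\in I$. If $B\times I\subset R_z$, Lemma \ref{UC}$(a)$ gives $z(t)\ne0$ a.e. in $B$ for all $t\in I$. Then $B\times I\subset R_\psi$ by \eqref{psi}, and the lemma applies to $\psi$ as well. The other case is symmetric, so the claim holds.

We record three consequences.
\begin{itemize}
\item[$(e_1)$] $E_t\neq\emptyset$ for every $t\in I_0$.
\item[$(e_2)$] If $x\in\partial E_t$, then $(x,t)\in S$.
\item[$(e_3)$] If $V\subset\overline E$ is open and each nonempty slice $V_t$ is connected and meets $E_t$, then $V\subset E$.
\end{itemize}
For $(e_1)$, apply the claim at a density point of $\{z(t)\psi(t)\ne0\}$ at which $\psi\ne0$, using \eqref{cauchy}. Property $(e_2)$ is immediate. For $(e_3)$, note that the interior of $\{\psi=0\}$ does not meet $\overline E$. The assumption on $S$ thus gives $V\cap S=\emptyset$, and $(e_2)$ applies.

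\medskip
\noindent\textbf{Step 2.} The set $E$ is dense in $Q'$.

Suppose that the open set $G=Q'\setminus\overline E$ is nonempty. For each ball $B$ of a countable base of $\Omega$, the set $T_B=\{t:E_t\cap B\ne\emptyset\}$ is open. Call $t\in I_0$ \emph{generic} if it belongs to none of the sets $\partial T_B$. Generic times are dense by Baire's theorem. If $t$ is generic and a basic ball $B$ misses $E_t$, then $B$ misses $E_s$ for all $s$ near $t$. Hence
\[
G_t=\Omega\setminus\overline{E_t}\qquad\text{for generic }t.
\]
Let $W_0=\{(x,t):t\text{ generic},\ x\in\partial G_t\}$ and $W=\overline{W_0}$. By $(e_1)$ and the connectedness of $\Omega$, the set $W_0$ is nonempty. For generic $t$ we have $\partial G_t\subset\partial E_t$, so $W\subset S$ by $(e_2)$.

Since $W$ is locally compact and tame, Baire's theorem gives an open set $V\subset Q'$ and a compact set $K$ of type $(t_1)$ or $(t_2)$ with
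\[
\emptyset\ne W\cap V\subset K .
\]
Fix $(x_0,t_0)\in W_0\cap V$. Every neighborhood of $x_0$ meets both $E_{t_0}$ and $G_{t_0}$.

\smallskip
\noindent$\bullet$ \emph{$K$ is of type $(t_2)$.} Take a convex cylinder $B\times I\subset V$ around $(x_0,t_0)$ and points $x^+\in B\cap E_{t_0}$, $x^-\in B\cap G_{t_0}$. For all $(d,t)$ near $(0,t_0)$ we have $(x^++d,t)\in E$ and $(x^-+d,t)\in G$. If $t$ is generic, the segment between these two points meets $W_0\cap V\subset K$. Let $\xi$ be the direction of $x^+-x^-$. The compact set $\pi_\xi(K)$ then contains a dense subset of a neighborhood of $\pi_\xi(x^+,t_0)$ in $\xi^\perp\times\R$. It therefore contains that neighborhood, which contradicts $(t_2)$.

\smallskip
\noindent$\bullet$ \emph{$K$ is of type $(t_1)$.} In suitable coordinates $K\subset\{x_N=h(x',t)\}$ with $h$ continuous. Choose a cylinder $B\times I\subset V$ around $(x_0,t_0)$ with $B=B'\times(x_{0,N}-r,x_{0,N}+r)$, where $B'$ is a ball and $|h-x_{0,N}|<r/2$ on $B'\times I$. The graph $\Gamma$ of $h$ over $B'\times I$ splits the cylinder into two open sets $V^\pm$ with connected slices. They do not meet $W$. So for generic $t\in I$, each of $V^\pm_t$ lies in $\overline{E_t}$ or in $G_t$.

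At $t_0$ both possibilities occur. After relabeling and shrinking $I$, there are points $x^\pm$ with
\[
\{x^+\}\times I\subset V^+\cap E,\qquad\{x^-\}\times I\subset V^-\cap G.
\]
For generic $t\in I$ it follows that $V_t^+\subset\overline{E_t}$, $V_t^-\subset G_t$ and $\Gamma_t\subset\partial G_t$. Since generic times are dense and $h$ is continuous, we obtain $V^+\subset\overline E$ and $\Gamma\subset W\subset S$. Now $(e_3)$ gives $V^+\subset E\subset R_\psi$, and \eqref{cauchy} gives $\psi=0$ and $\nabla\psi=0$ on $\Gamma$.

It follows that $\tilde\psi=\chi_{V^+}\psi$ belongs to $W^{2,1}_2(B\times I)$ and that its derivatives are those of $\psi$ multiplied by $\chi_{V^+}$. To see this, let $w=\psi$ or $w=D_i\psi$. The function $\operatorname{sgn}(w)(|w|-\delta)^+$ vanishes near $\Gamma$, so for it multiplication by $\chi_{V^+}$ commutes with differentiation. Then let $\delta\to0$.

Thus $|-\tilde\psi_t+A\tilde\psi|\le C|\tilde\psi|$ in $B\times I$, and $\tilde\psi=0$ in $V^-$. Lemma \ref{UC}$(a)$ gives $\tilde\psi=0$, which contradicts $V^+\subset E$.

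\medskip
\noindent\textbf{Step 3.} Conclusion.

By Step 2, $(e_1)$ and $(e_3)$, we have $E=Q'$. So both differential inequalities hold a.e. in $Q'$. Lemma \ref{UC}$(b)$ shows that $z(t_2)\not\equiv0$. Continue $z|_{Q'}$ past $t_2$ as a solution of $z_t+Az=0$ with zero boundary values. Lemma \ref{UC}$(a)$ then gives $z(t_2)\ne0$ a.e. in $\Omega$.

On the other hand $z(t_2)\psi(t_2)=0$, by the maximality of $I_0$ if $t_2<T$ and by $\psi(T)=0$ otherwise. Hence $\psi(t_2)=0$. The backward version of \eqref{Lp} gives $\psi=0$ in $Q'$, contrary to the choice of $I_0$.
\end{proof}

\section{Regular multipliers and second-order optimality conditions}

Fix $(\bar y,\bar u)\in\Phi$ and put $\bar g=g(\cdot,\bar y)$. Derivatives of $L$ and $g$ written without arguments are evaluated along $(\bar y,\bar u)$. We assume:

\medskip
\noindent$(H3)$ $L$ and $g$ are measurable in $(x,t)$ and of class $C^2$ in the other variables, with $L(\cdot,0,0)\in L^1(Q)$ and $g(\cdot,0)\in L^\infty(Q)$. On bounded sets of $(y,u)$, their first and second derivatives are bounded and uniformly continuous in $(y,u)$, uniformly with respect to $(x,t)$.

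\noindent$(H4)$ There is $\gamma>0$ such that $\bar g+\epsilon a\le-\gamma$ a.e. in $Q$.
\medskip

Hypothesis $(H4)$ reads $\epsilon(\bar u-a)+|\bar g+\epsilon\bar u|\ge\gamma$. Up to the value of $\gamma$, it is the separation condition of \cite{KK}. The active sets are
\[
Q_a=\{\bar u=a\},\qquad Q_b=\{\bar u=b\},\qquad Q_0=\{\bar g+\epsilon\bar u=0\}.
\]
By $(H4)$ the set $Q_a\cap Q_0$ is null, while $Q_b\cap Q_0$ is unrestricted.

Let $P=\partial_t+A+f'(\bar y)$ and $P^*=-\partial_t+A+f'(\bar y)$. A \emph{multiplier} is a triple $\lambda=(\varphi,e,\widehat e)\in W^{2,1}_2(Q)\times L^\infty(Q)\times L^\infty(Q)$ such that
\begin{itemize}
\item[$(i)$] $P^*\varphi=-L_y-eg_y$ in $Q$, $\varphi=0$ on $\Sigma$, and $\varphi(T)=0$;
\item[$(ii)$] $L_u-\varphi+\epsilon e+\widehat e=0$;
\item[$(iii)$] $e\ge0$, $e=0$ outside $Q_0$, $\widehat e\le0$ on $Q_a$, $\widehat e\ge0$ on $Q_b$, and $\widehat e=0$ elsewhere.
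\end{itemize}
Let $\Lambda$ be the set of multipliers, and write $\mu=\epsilon e+\widehat e=\varphi-L_u$. Since $e=0$ on $Q_a$,
\begin{equation}\label{mu}
\epsilon e+|\widehat e|=|\mu|.
\end{equation}
Hence $|P^*\varphi|\le C(1+|\varphi|)$. By \eqref{Lp}, the closed convex set $\Lambda$ is bounded in $W^{2,1}_p\times L^\infty\times L^\infty$ for every $p<\infty$.

On $Q_d=Q_b\cap Q_0\cap\{g_y=0\}$, conditions $(i)$--$(iii)$ do not determine how $\mu$ is split into $\epsilon e$ and $\widehat e$. We call $\lambda$ \emph{normalized} if
\[
e=0\ \text{ on }Q_d\cap\{g_{yy}<0\},\qquad\widehat e=0\ \text{ on }Q_d\cap\{g_{yy}>0\}.
\]
Changing the splitting on these two sets turns any $\lambda\in\Lambda$ into a normalized multiplier $\lambda_*$ with the same $\varphi$ and $\mu$. The set of normalized multipliers is $\Lambda_*$. It equals $\Lambda$ if $g_y\neq0$ a.e. on $Q_b\cap Q_0$, or if $g$ is affine in $y$.

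Let $z_v$ be the solution of $Pz=v$ with zero initial and boundary values. For $v\in L^2(Q)$ put
\begin{align*}
\ell(v)&=\int_Q(L_yz_v+L_uv),\\
\cH_\lambda(v)&=\int_Q\Big(L_{yy}z_v^2+2L_{yu}z_vv+L_{uu}v^2+\big(eg_{yy}+\varphi f''(\bar y)\big)z_v^2\Big).
\end{align*}
Note that $\cH_{\lambda_*}\ge\cH_\lambda$. The linearized feasible set and the critical cones are
\begin{align*}
\Phi_\lin&=\{v\in L^\infty(Q):\ a\le\bar u+v\le b,\ \ \bar g+g_yz_v+\epsilon(\bar u+v)\le0\},\\
\cC_1&=\text{the closure in $L^2(Q)$ of }\{sv:\ s>0,\ v\in\Phi_\lin,\ \ell(v)\le0\},\\
\cC_2&=\{v\in L^2(Q):\ \ell(v)\le0,\ v\ge0\text{ on }Q_a,\ v\le0\text{ on }Q_b,\ g_yz_v+\epsilon v\le0\text{ on }Q_0\}.
\end{align*}
We have $\cC_1\subset\cC_2$. If $v$ is identified with $(z_v,v)$, then $\cC_1$ contains the cone of the necessary condition in \cite{KK}, where the closure is taken in $L^\infty$. The cone $\cC_2$ is that of the sufficient condition in \cite{KK}.

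Suppose that $\Lambda\ne\emptyset$. By taking a countable convex combination and using \eqref{mu} and $(iii)$, we find a multiplier whose set $\{\mu\ne0\}$ contains that of every other multiplier up to a null set. This set is the \emph{strongly active set} $Q_s$. For measurable $M$, let $\supp M$ be the set of points of $Q$ all of whose neighborhoods meet $M$ in positive measure. The \emph{overlap set} and the \emph{junction set} are
\[
O=Q_s\cap Q_b\cap Q_0\cap\{g_y\ne0\},\qquad\cJ=\supp O\cap\supp(Q\setminus Q_s).
\]

\noindent$(H5)$ The set $\cJ$ is tame and contains no interior point of $\supp Q_s$.
\medskip

This hypothesis holds in each of the following cases.
\begin{itemize}
\item The set $O$ is null, as under hypothesis $(H4')$ of \cite{KK}.
\item Some multiplier has $\mu\ne0$ a.e. in a neighborhood of $\supp O$.
\item The set $Q_s$ agrees a.e. with an open set $G$ such that $Q\cap\partial G$ is tame, for instance covered by countably many $C^1$ hypersurfaces.
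\end{itemize}
In the first two cases $\cJ$ is empty. In the third, $\cJ\subset Q\cap\partial G$. Since $Q\cap\partial G$ is null, no interior point of $\overline G$ belongs to $\supp(Q\setminus Q_s)$.

\begin{example}\label{ex}{\rm
Let $A=-\Delta$, $f(y)=y+y^3$, $y_0=0$, $a=0$ and $b=\epsilon=1$. Take a ball $B\Subset\Omega$, any compact set $F\subset\overline B$ with nonempty interior, and $\sigma\in C(\overline\Omega)$ with $\sigma>0$ in $B$ and $-1<\sigma<0$ outside $\overline B$. Put $\bar u=1-\sigma^-$ and $\bar y=y_{\bar u}$, so that $\bar y>0$ in $Q$. For $M>0$ let
\[
g=\bar y-y-1-\operatorname{dist}(x,F),\qquad L=\tfrac12(u-\bar u)^2+M\sigma^+(\chi_Fy-2u).
\]
Feasible pairs satisfy $u-\bar u\le0$ on $B$ and $u-\bar u\le y-\bar y$ on $F$. Hence $J(y,u)\ge J(\bar y,\bar u)+\frac12\|u-\bar u\|_2^2$.

For $\psi\in C_c^\infty(\operatorname{int}F\times(0,T))$, the triple
\[
\varphi=\psi,\qquad e=M\sigma^+\chi_F+P^*\psi,\qquad\widehat e=M\sigma^+(2-\chi_F)+\psi-P^*\psi
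\]
is a multiplier as soon as $|\psi|+|P^*\psi|\le M\sigma^+$. So $\Lambda=\Lambda_*$ is infinite-dimensional. The forms $\cH_\lambda(v)=\|v\|_2^2+6\int_Q\psi\bar yz_v^2$ are pairwise different, and some of them are indefinite if $M$ is large. The cone $\cC_1$ contains $Pz$ for all $z\in C_c^\infty((\Omega\setminus\overline B)\times(0,T))$. Conditions $(H4)$ and \eqref{sign} hold. Since $Q_s=B\times(0,T)$, so does $(H5)$, whatever the shape of $F$.}
\end{example}

In the rest of this section $(H1)$--$(H4)$ are in force. We first eliminate the state. Put $j(v)=J(y_{\bar u+v},\bar u+v)-J(\bar y,\bar u)$ and
\[
c_1(v)=\bar u+v-b,\qquad c_2(v)=a-\bar u-v,\qquad c_3(v)=\bar u+v+\epsilon^{-1}g(\cdot,y_{\bar u+v}),
\]
except that on $Q_d$ we replace both $c_1$ and $c_3$ by their maximum. Let $\bar c_i=c_i(0)$, let $\chi_i$ be the characteristic function of $\{\bar c_i=0\}$, and put
\begin{gather*}
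\ell_1v=v,\qquad\ell_2v=-v,\qquad\ell_3v=v+\epsilon^{-1}g_yz_v,\\
\rho(v)=\max_i c_i(v)^+,\qquad\rho_\lin(v)=\max_i(\bar c_i+\ell_iv)^+ .
\end{gather*}
Thus $\bar u+v$ is feasible if and only if $\rho(v)=0$, and $\Phi_\lin=\{\rho_\lin=0\}$.

For $\lambda\in\Lambda$ put $m=(\widehat e^{\,+},\widehat e^{\,-},\epsilon e)$. Integration by parts shows that this identifies $\Lambda$ with the set of $m\in L^\infty(Q)^3$ satisfying
\begin{equation}\label{kkt}
m_i\ge0,\qquad m_i\bar c_i=0,\qquad\ell(w)+\sum_i\int_Qm_i\,\ell_iw=0\quad\text{for all }w\in L^\infty(Q).
\end{equation}
The last identity extends to $w\in L^2(Q)$ by density.

Let $\zeta_v=z_w$ with $w=-f''(\bar y)z_v^2\in L^1(Q)$, and define
\[
q_0(v)=\int_Q\big(L_{yy}z_v^2+2L_{yu}z_vv+L_{uu}v^2+L_y\zeta_v\big).
\]
Define $q_1(v),q_2(v),q_3(v)\in L^1(Q)$ by $q_2=0$ and
\[
q_1=0,\ \ q_3=\epsilon^{-1}(g_{yy}z_v^2+g_y\zeta_v)\ \text{ outside }Q_d,\qquad q_1=q_3=\epsilon^{-1}g_{yy}^+z_v^2\ \text{ on }Q_d .
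\]
Let $\|v\|_\infty\to0$ and $d=y_{\bar u+v}-\bar y$. By \eqref{Lp}, $\|d\|_p\le C\|v\|_p$. Moreover $P(d-z_v)=-\frac12(f''(\bar y)+o(1))d^2$, where $o(1)$ is uniform on $Q$. Estimate \eqref{Lp} gives first $\|d-z_v\|_2=o(\|v\|_2)$ and then $\|d-z_v-\frac12\zeta_v\|_1=o(\|v\|_2^2)$. By Taylor's formula,
\begin{equation}\label{taylor}
j(v)=\ell(v)+\tfrac12q_0(v)+o(\|v\|_2^2),\qquad\big\|c_i(v)-\bar c_i-\ell_iv-\tfrac12q_i(v)\big\|_1=o(\|v\|_2^2).
\end{equation}
By $(i)$ we have $\int_Q(L_y+eg_y)\zeta_v=\int_Q\varphi f''(\bar y)z_v^2$. Therefore
\begin{equation}\label{hess}
\cH_{\lambda_*}(v)=q_0(v)+\sum_{i=1}^3\int_Qm_iq_i(v)\qquad\text{for all }\lambda\in\Lambda.
\end{equation}

The next lemma takes the place of a constraint qualification.

\begin{lemma}\label{error}
There are $r,C>0$ such that for each $v$ with $\|v\|_\infty\le r$ there is $\tilde v$ with
\[
\rho(\tilde v)=0,\qquad\|\tilde v\|_\infty\le C\|v\|_\infty,\qquad\|\tilde v-v\|_1\le C\|\rho(v)\|_1 .
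\]
The same holds with $\rho_\lin$ in place of $\rho$.
\end{lemma}

\begin{proof}
By $(H4)$ there is $\delta>0$ such that $g(x,t,y)+\epsilon a\le0$ whenever $|y-\bar y(x,t)|\le\delta$. Let $\tau y$ be the projection of $y$ onto $[\bar y-\delta,\bar y+\delta]$. With $u=\bar u+v$, put
\[
\Pi(x,t,y)=\max\big\{a,\min\{u(x,t),\,b,\,-\epsilon^{-1}g(x,t,\tau y)\}\big\}.
\]
This function takes values in $[a,b]$ and is Lipschitz in $y$, uniformly in $(x,t)$ and $v$. So \eqref{P2} with right-hand side $\Pi(\cdot,y)$ has a bounded solution $\tilde y$. Put $\tilde u=\Pi(\cdot,\tilde y)$.

For small $r$ we have $\|y_u-\bar y\|_\infty\le\delta$, and hence $|\Pi(\cdot,y_u)-u|=\rho(v)$. Thus $|\tilde u-u|\le\rho(v)+C|\tilde y-y_u|$, and \eqref{Lp} gives
\[
\|\tilde y-y_u\|_p+\|\tilde u-u\|_p\le C\|\rho(v)\|_p\qquad(p=1,\infty).
\]
Since $\|\rho(v)\|_\infty\le C\|v\|_\infty$, we get $\|\tilde y-\bar y\|_\infty\le\delta$ for small $r$. Then $\tilde u$ is feasible, and we take $\tilde v=\tilde u-\bar u$. For $\rho_\lin$, repeat the argument with $f$ and $g$ replaced by their linearizations at $\bar y$.
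\end{proof}

By \eqref{Lp}, $j$ and $\ell$ are Lipschitz for the $L^1$ norm on bounded subsets of $L^\infty(Q)$. So we can fix $\kappa>0$ such that, in the two cases of Lemma \ref{error} respectively,
\begin{equation}\label{pen}
j(\tilde v)\le j(v)+\kappa\|\rho(v)\|_1,\qquad\ell(\tilde v)\le\ell(v)+\kappa\|\rho_\lin(v)\|_1 .
\end{equation}
We also require $\|\mu\|_\infty\le\kappa$ for all $\lambda\in\Lambda$. For $w\in L^\infty(Q)$ and $\eta\in L^1(Q)^3$ let
\[
\Theta(w,\eta)=\ell(w)+\kappa\int_Q\max_i\chi_i(\ell_iw+\eta_i)^+,\qquad D(\eta)=\max_{\lambda\in\Lambda}\sum_i\int_Qm_i\eta_i,
\]
with $D=-\infty$ if $\Lambda=\emptyset$. The maximum is attained because the set \eqref{kkt} is weakly star compact.

\begin{lemma}\label{dual}
We have $\inf_w\Theta(w,\eta)=D(\eta)$. If $(\bar y,\bar u)$ is locally optimal, then $\Lambda\neq\emptyset$.
\end{lemma}

\begin{proof}
The set $\mathcal K=\{m\in L^\infty(Q)^3:m_i\ge0,\ m_i\bar c_i=0,\ \sum_im_i\le\kappa\}$ is convex and weakly star compact. It contains all multipliers by \eqref{mu}, and
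\[
\Theta(w,\eta)=\max_{m\in\mathcal K}\Big\{\ell(w)+\sum_i\int_Qm_i(\ell_iw+\eta_i)\Big\}.
\]
By the minimax theorem \cite{Si} we may exchange $\inf_w$ and $\max_m$. For fixed $m$, the infimum is $-\infty$ unless \eqref{kkt} holds. This proves the formula.

At a local solution, \eqref{pen} gives $j(sw)+\kappa\|\rho(sw)\|_1\ge0$ for small $s>0$. Divide by $s$ and let $s\to0$. By \eqref{taylor} and dominated convergence, $\Theta(w,0)\ge0$. Hence $D(0)\ge0$.
\end{proof}

The \emph{modulus of quadratic growth} of the problem, and that of its approximation with a second-order term $\cH$, are
\[
\omega=\liminf_{\substack{\|v\|_\infty\to0\\ v\ne0,\ \rho(v)=0}}\frac{2j(v)}{\|v\|_2^2},\qquad
\omega[\cH]=\liminf_{\substack{\|v\|_\infty\to0\\ v\ne0,\ v\in\Phi_\lin}}\frac{2\ell(v)+\cH(v)}{\|v\|_2^2}.
\]
Local optimality implies $\omega\ge0$. The inequality $\omega>0$ means that, for some $c>0$,
\begin{equation}\label{QG}
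J(y,u)\ge J(\bar y,\bar u)+c\|u-\bar u\|_2^2\qquad\text{for all $(y,u)\in\Phi$ with $\|u-\bar u\|_\infty$ small.}
\end{equation}
The term $2\ell(v)$ retains the curvature of $\Phi_\lin$, like the curvature functional of Christof and Wachsmuth \cite{CW}. If $\cH$ is continuous on $L^2(Q)$ and homogeneous of degree two, then testing with $sv$, $s\to0$, and passing to the closure gives
\begin{equation}\label{radial}
\cH(v)\ge\omega[\cH]\,\|v\|_2^2\qquad\text{for all }v\in\cC_1\setminus\{0\}.
\end{equation}
This applies to each $\cH_\lambda$, and to $\cH_+=\max_{\lambda\in\Lambda_*}\cH_\lambda$ and $\cH_-=\min_{\lambda\in\Lambda_*}\cH_\lambda$.

\begin{lemma}\label{compare}
If $\Lambda\ne\emptyset$, then $\omega[\cH_-]\le\omega\le\omega[\cH_+]$.
\end{lemma}

\begin{proof}
Consider a sequence with $\|v_n\|_\infty\to0$ and $s_n=\|v_n\|_2>0$. Passing to a subsequence, we have $v_n/s_n\rightharpoonup v$ in $L^2(Q)$. Put $\eta_i=\frac12q_i(v)$ for $i=1,2,3$. If $\|\tilde v_n-v_n\|_2=o(s_n)$, then $q_0(\tilde v_n)=q_0(v_n)+o(s_n^2)$. Also $s_n^{-2}q_i(\tilde v_n)\to2\eta_i$ in $L^1(Q)$, because $v\mapsto z_v$ is compact. By \eqref{hess},
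\begin{equation}\label{Hpm}
\cH_\pm(\tilde v_n)=q_0(v_n)\pm2s_n^2D(\pm\eta)+o(s_n^2).
\end{equation}
We shall also use the following consequence of Fatou's lemma. If $d_{in}\le0$, $d_{in}\to\bar c_i$ a.e. and $h_i\in L^1(Q)$, then
\begin{equation}\label{fatou}
\limsup_{n\to\infty}\int_Q\max_i(s_n^{-2}d_{in}+h_i)^+\le\int_Q\max_i\chi_ih_i^+ .
\end{equation}
Fix $w\in L^\infty(Q)$ and put $v_n'=v_n+s_n^2w$.

\smallskip
\noindent$\bullet$ \emph{Upper bound.} Let $v_n\in\Phi_\lin$ realize $\omega[\cH_+]$. By \eqref{taylor},
\[
c_i(v_n')=(\bar c_i+\ell_iv_n)+s_n^2(\ell_iw+\eta_i)+o(s_n^2)\qquad\text{in }L^1(Q).
\]
So \eqref{fatou} gives $\ell(w)+\kappa s_n^{-2}\|\rho(v_n')\|_1\le\Theta(w,\eta)+o(1)$. Let $\tilde v_n$ be obtained from $v_n'$ by Lemma \ref{error}. Then
\[
\|\tilde v_n-v_n'\|_2^2\le\|\tilde v_n-v_n'\|_1\|\tilde v_n-v_n'\|_\infty=o(s_n^2),
\]
and so $\|\tilde v_n\|_2/s_n\to1$. From \eqref{pen}, \eqref{taylor} and \eqref{Hpm} we get
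\[
2j(\tilde v_n)\le2\ell(v_n)+\cH_+(v_n)+2s_n^2\big(\Theta(w,\eta)-D(\eta)+o(1)\big).
\]
Hence $\omega\le\omega[\cH_+]+2(\Theta(w,\eta)-D(\eta))$. Take the infimum over $w$ and use Lemma \ref{dual}.

\smallskip
\noindent$\bullet$ \emph{Lower bound.} Let $v_n$ with $\rho(v_n)=0$ realize $\omega$. Now
\[
\bar c_i+\ell_iv_n'=c_i(v_n)+s_n^2(\ell_iw-\eta_i)+o(s_n^2)\qquad\text{in }L^1(Q).
\]
Apply \eqref{fatou} with $d_{in}=c_i(v_n)$, and then Lemma \ref{error} for $\rho_\lin$. We obtain $\tilde v_n\in\Phi_\lin$ with $\|\tilde v_n\|_\infty\to0$, $\|\tilde v_n-v_n\|_2=o(s_n)$ and
\[
2\ell(\tilde v_n)+\cH_-(\tilde v_n)\le2j(v_n)+2s_n^2\big(\Theta(w,-\eta)-D(-\eta)+o(1)\big).
\]
As before, this gives $\omega[\cH_-]\le\omega$.
\end{proof}

\begin{lemma}\label{inv}
Assume $(H5)$. Then $\cH_{\lambda^1}(v)=\cH_{\lambda^2}(v)$ for all $\lambda^1,\lambda^2\in\Lambda_*$ and $v\in\cC_2$.
\end{lemma}

\begin{proof}
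Put $z=z_v$ and $\psi=\varphi^1-\varphi^2$. By $(i)$ and $(ii)$,
\begin{equation}\label{diff}
P^*\psi=-g_y(e^1-e^2),\qquad\psi=\mu^1-\mu^2=\epsilon(e^1-e^2)+(\widehat e^{\,1}-\widehat e^{\,2}).
\end{equation}
In \eqref{kkt} with $w=v$, the number $\ell(v)$ and all the integrands are nonpositive, so they vanish. Thus every multiplier satisfies
\begin{equation}\label{compl}
\widehat e\,v=0,\qquad e\,(g_yz+\epsilon v)=0\qquad\text{a.e. in }Q.
\end{equation}
Hence $|v|\le C|z|$ a.e. on $Q_s$, and so $|z_t+Az|\le C|z|$ there. Since $\psi=0$ a.e. outside $Q_s$, we obtain \eqref{z}.

By \eqref{diff}, we have $|-\psi_t+A\psi|\le C|\psi|$ a.e. outside the set
\[
O'=\{e^1\ne e^2,\ \widehat e^{\,1}\ne\widehat e^{\,2},\ g_y\ne0\}.
\]
By $(iii)$, $(H4)$ and \eqref{mu}, $O'\subset O$ up to a null set. On $O'$, \eqref{compl} gives $v=0$ and $g_yz+\epsilon v=0$, hence $z=0$. This proves \eqref{psi}.

We have also shown that $Q\setminus\supp(Q\setminus Q_s)\subset R_z$ and $Q\setminus\supp O\subset R_\psi$. So $S\subset\cJ$, and $S$ is tame. The function $\psi$ vanishes on the open set $Q\setminus\supp Q_s$, whose closure contains $\cJ$ by $(H5)$. Proposition \ref{pair} gives $z\psi=0$. Therefore
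\[
\cH_{\lambda^1}(v)-\cH_{\lambda^2}(v)=\int_Q(e^1-e^2)g_{yy}z^2 .
\]
At almost every point where $z\ne0$ we have $\psi=0$, and $P^*\psi=0$ by \eqref{level}. If $e^1\ne e^2$ at such a point, then \eqref{diff} shows that $g_y=0$, $\widehat e^{\,1}\ne\widehat e^{\,2}$ and $\mu^1=\mu^2$. The point thus lies in $Q_d$, and the normalization forces $g_{yy}=0$. So the integral vanishes.
\end{proof}

We can now state the main result.

\begin{theorem}\label{T1}
Let $(\bar y,\bar u)$ be a locally optimal solution of \eqref{P1}--\eqref{P3}, and assume $(H1)$--$(H4)$.

\noindent$(a)$ The sets $\Lambda_*\subset\Lambda$ are nonempty and bounded in $W^{2,1}_p(Q)\times L^\infty(Q)\times L^\infty(Q)$ for every $p<\infty$. For each $v\in\cC_1$ there is $\lambda\in\Lambda_*$ with $\cH_\lambda(v)\ge0$.

\noindent$(b)$ If $(H5)$ also holds, then the restriction of $\cH_\lambda$ to $\cC_2$ does not depend on $\lambda\in\Lambda_*$, and
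\[
\cH_\lambda(v)\ge0\qquad\text{for every }\lambda\in\Lambda_*\text{ and every }v\in\cC_1 .
\]
\end{theorem}

\begin{proof}
Multipliers exist by Lemma \ref{dual}, and they are bounded by the remark after \eqref{mu}. Lemma \ref{compare} gives $\omega[\cH_+]\ge\omega\ge0$. So $\cH_+\ge0$ on $\cC_1$ by \eqref{radial}, which proves $(a)$. Part $(b)$ follows from $(a)$, Lemma \ref{inv} and $\cC_1\subset\cC_2$.
\end{proof}

The same multipliers give a condition which is both necessary and sufficient for \eqref{QG}. Its first part needs no convexity of $L$.

\begin{theorem}\label{T2}
Let $(\bar y,\bar u)\in\Phi$ satisfy $\Lambda\ne\emptyset$, assume $(H1)$--$(H5)$, and let $\lambda\in\Lambda_*$ be arbitrary.

\noindent$(a)$ We have $\omega=\omega[\cH_\lambda]$. In particular, \eqref{QG} holds if and only if the linear-quadratic problem
\[
\ell(v)+\tfrac12\cH_\lambda(v)\to\inf,\qquad v\in\Phi_\lin,
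\]
has quadratic growth at $v=0$ in the same sense.

\noindent$(b)$ Suppose that $L_{uu}\ge\nu>0$ a.e. If $\cH_\lambda>0$ on $\cC_2\setminus\{0\}$, then \eqref{QG} holds. The converse is true when $\cC_1=\cC_2$.
\end{theorem}

\begin{proof}
$(a)$ By Lemma \ref{compare} and $\cH_-\le\cH_\lambda\le\cH_+$, it suffices to prove $\omega[\cH_+]\le\omega[\cH_-]$. We may assume $\omega[\cH_-]<\infty$. Let $v_n\in\Phi_\lin$ realize it, with $s_n=\|v_n\|_2$ and $v_n/s_n\rightharpoonup v$. Then $\ell(v_n)\le Cs_n^2$ and $\chi_i\ell_iv_n\le0$, so $v\in\cC_2$. By \eqref{Hpm}, \eqref{hess} and Lemma \ref{inv},
\[
s_n^{-2}\big(\cH_+(v_n)-\cH_-(v_n)\big)\to\cH_+(v)-\cH_-(v)=0 .
\]
This gives the inequality.

$(b)$ Suppose that $\cH_\lambda>0$ on $\cC_2\setminus\{0\}$ but $\omega[\cH_\lambda]\le0$. Take a realizing sequence $v_n$, with weak limit $v\in\cC_2$ of $v_n/s_n$ as above. Since $\ell\ge0$ on $\Phi_\lin$ by \eqref{kkt}, we have $\limsup\cH_\lambda(v_n/s_n)\le0$. Weak lower semicontinuity gives $\cH_\lambda(v)\le0$, so $v=0$. Then $z_{v_n}/s_n\to0$ in $L^2(Q)$, and $\liminf\cH_\lambda(v_n/s_n)\ge\nu$. This is a contradiction. The converse follows from $(a)$ and \eqref{radial}.
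\end{proof}

\section{Conditions on the data which imply $(H5)$}

We give two criteria which do not involve the solution. The first needs no regularity of $L$ and $g$ in $(x,t)$. It shows that an overlap set of positive measure occurs only for special values of the parameters.

\begin{proposition}\label{count}
Assume $(H1)$--$(H3)$ and fix $k\in\R$. There is a countable set $\mathcal E_k\subset\R$, independent of $L$ and $a$, with the following property. If $\epsilon b=k$ and $b\notin\mathcal E_k$, then $O$ is null, and hence $(H5)$ holds, at every feasible pair satisfying $(H4)$ and $\Lambda\ne\emptyset$.
\end{proposition}

\begin{proof}
For $n\in\mathbb N$, let $\mathcal E_{k,n}$ be the set of numbers $b$ for which there is $u^b\in L^\infty(Q)$, with state $y^b$, such that $\|y^b\|_\infty\le n$ and the set
\[
M_b=\{u^b=b,\ g(\cdot,y^b)=-k,\ |g_y(\cdot,y^b)|\ge1/n\}
\]
has measure at least $1/n$. If $b\ne b'$, then $y^b\neq y^{b'}$ a.e. on $M_b\cap M_{b'}$, by \eqref{level} and the state equation. Since $g_{yy}$ is bounded on $Q\times[-n,n]$, the equation $g(x,t,y)=-k$ has at most $C_n$ roots in $[-n,n]$ with $|g_y|\ge1/n$. So any finite sum of the functions $\chi_{M_b}$ is at most $C_n$ a.e., and $\mathcal E_{k,n}$ has at most $nC_n|Q|$ elements. Take $\mathcal E_k=\bigcup_n\mathcal E_{k,n}$.
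\end{proof}

The second criterion allows an overlap of positive measure. We strengthen the hypotheses as follows.

\medskip
\noindent$(H6)$ $a_{ij}\in C^2(\Omega)$, $L\in C^4(Q\times\R^2)$, $g\in C^4(Q\times\R)$, $L_{uu}>0$ everywhere, and $g_y\neq0$ on the set $\mathcal M=\{(x,t,y)\in Q\times\R:g(x,t,y)+\epsilon b=0\}$.
\medskip

Locally, $\mathcal M$ is the graph of a function $y^*(x,t)$. Put $\varphi^*=L_u(x,t,y^*,b)$, and define two functions on $\mathcal M$ by
\[
r_1=y^*_t+Ay^*+f(y^*)-b,\qquad r_2=-\varphi^*_t+A\varphi^*+f'(y^*)\varphi^*+L_y(x,t,y^*,b).
\]
They are the residuals of the state equation and of the unconstrained adjoint equation at the corner $(y^*,b)$ of the constraint set.

\begin{theorem}\label{T3}
Assume $(H1)$--$(H3)$ and $(H6)$, and suppose that $r_1$ and $r_2$ have no common zero on $\mathcal M$. Then $(H5)$ holds at every feasible pair satisfying $(H4)$ and $\Lambda\ne\emptyset$. In particular, at each local solution satisfying $(H4)$, every multiplier has $\cH_\lambda\ge0$ on $\cC_1$.
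\end{theorem}

\begin{proof}
Choose a multiplier with $\{\mu\ne0\}=Q_s$. We write $X=(x,t)$ and $d(X,X')=|x-x'|+|t-t'|^{1/2}$.

\medskip
\noindent\textbf{Step 1.} Regularity.

We use a projection argument as in \cite{RT}. The functions $\bar y$, $\varphi$ and $\beta=\min\{b,-\bar g/\epsilon\}>a$ are locally H\"older continuous. By $(ii)$ and $(iii)$, $\bar u(X)$ minimizes $u\mapsto L(X,\bar y(X),u)-\varphi(X)u$ over $[a,\beta(X)]$. So $\bar u$ is the smaller of $\beta$ and the minimizer over $[a,b]$. The latter is a locally Lipschitz function of $(X,\bar y,\varphi)$, because $L_{uu}>0$. Hence $\bar u$ and $\mu$ are locally H\"older continuous. By the interior Schauder estimates, $\bar y_t$ and $\nabla^2\bar y$ are continuous.

\medskip
\noindent\textbf{Step 2.} The equation near a junction point.

By continuity, $\bar u=b$, $\bar g+\epsilon b=0$ and $\mu=0$ on $\cJ$. Fix $X_0\in\cJ$, and let $y^*$ be the branch of $\mathcal M$ through $(X_0,\bar y(X_0))$. In a small cylinder $V$ around $X_0$ we have $\bar y=y^*$ on $V\cap\supp O$. By \eqref{level}, $r_1=0$ a.e. on $O\cap V$, so $r_1(X_0)=0$. We may therefore assume that $r_2\ne0$ in $V$.

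Put $\sigma=\varphi-\varphi^*$. By $(i)$,
\[
-\sigma_t+A\sigma=-r_2+\big(f'(y^*)\varphi^*-f'(\bar y)\varphi\big)+\big(L_y(\cdot,y^*,b)-L_y\big)-eg_y .
\]
Recall that $\epsilon e\le|\mu|$. Hence there are $C$ and $\alpha\in(0,1)$ such that every $X\in\cJ\cap V$ satisfies
\begin{equation}\label{rhs}
\sigma(X)=0,\qquad|(-\sigma_t+A\sigma)(X')+r_2(X)|\le C\,d(X,X')^\alpha\quad\text{for a.a. }X'\in V.
\end{equation}

\noindent\textbf{Step 3.} The point $X_0$ is not interior to $\supp Q_s$.

Otherwise $\bar u=\beta$ on a dense subset of a neighborhood of $X_0$, and hence on the whole neighborhood. At each point there, $\mu$ equals one of
\[
\sigma_1=\varphi-L_u(\cdot,\bar y,b),\qquad\sigma_2=\varphi-L_u(\cdot,\bar y,-\bar g/\epsilon).
\]
The differences $\sigma_k-\sigma$ vanish a.e. on $O\cap V$, and $(-\partial_t+A)(\sigma_k-\sigma)$ is continuous by Step 1. By \eqref{level}, it vanishes at $X_0$. Together with \eqref{rhs}, this shows that $(-\partial_t+A)\sigma_k\ne0$ a.e. near $X_0$. By \eqref{level} again, $\sigma_k\ne0$ a.e. near $X_0$ for $k=1,2$. So $\mu\neq0$ a.e. near $X_0$, which contradicts $X_0\in\supp(Q\setminus Q_s)$.

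\medskip
\noindent\textbf{Step 4.} The set $\cJ$ is tame.

It suffices to treat $Z=\cJ\cap V'$, where $V'\subset V$ is a compact neighborhood of $X_0$. Near a point where $\nabla\sigma\ne0$, the function $\sigma$ is strictly monotone in some space direction. So $Z\cap\{\nabla\sigma\ne0\}$ is covered by countably many sets of type $(t_1)$.

Let $X$ belong to the compact set $Z'=Z\cap\{\nabla\sigma=0\}$. The first-order terms of $A\sigma$ are $O(d(X,\cdot)^\alpha)$, so the estimate in \eqref{rhs} also holds for $-\sigma_t-\sum a_{ij}D_{ij}\sigma$. We now use the pointwise Schauder estimate \cite{Han}: if the coefficients and the right-hand side of such an equation are $\alpha$-H\"older at one point, then the solution has there an expansion of parabolic order $2+\alpha$, whose polynomial solves the equation frozen at that point. This gives a number $p_X$ and a quadratic form $H_X$ with
\begin{equation}\label{jet}
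|\sigma(X')-p_X(t'-t)-H_X(x'-x)|\le C\,d(X,X')^{2+\alpha}
\end{equation}
for $X'$ near $X$, uniformly in $X\in Z'$. We have $(p_X,H_X)\ne0$ because $r_2(X)\neq0$. Comparing the expansions at $X,X'\in Z'$ on a cylinder of radius $d(X,X')$ shows that $(p_X,H_X)$ is continuous on $Z'$. Hence $Z'$ is the union of the compact sets
\[
\{X\in Z':|H_X(\xi)|\ge1/n\},\qquad\{X\in Z':|p_X|\ge1/n\},
\]
where $n\in\mathbb N$ and $\xi$ runs through a countable dense set of unit vectors.

If $X$ and $X+s(\xi,0)$ lie in a set of the first kind and $s$ is small, then \eqref{jet} gives $s^2/n\le C|s|^{2+\alpha}$. So $\pi_\xi$ is injective on pieces of small diameter, and these are of type $(t_1)$.

On a small piece of a set of the second kind, \eqref{jet} gives $|t-t'|\le C_n|x-x'|^2$ for any two points. For each small $r$, the piece is covered by $O(r^{-N})$ boxes of spatial side $r$ and height $O(r^2)$. Under any $\pi_\xi$, each box projects onto a set of measure $O(r^{N+1})$. So the piece is of type $(t_2)$.

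This proves $(H5)$. Finally, $Q_d$ is null under $(H6)$, so $\Lambda_*=\Lambda$ and the last assertion follows from Theorem \ref{T1}.
\end{proof}

\begin{example}{\rm
Let $L=\frac12(y-y_d)^2+\frac\nu2u^2$ with $\nu>0$ and $y_d\in C^4(\overline Q)$, let $g=y-c$, and assume $(H1)$, $(H2)$ and $a_{ij}\in C^2(\Omega)$. Then $y^*=c-\epsilon b$ and
\[
r_1=f(y^*)-b,\qquad r_2=y^*+\nu bf'(y^*)-y_d .
\]
Suppose that $f(y^*)\ne b$, or that $y_d$ omits the value $y^*+\nu bf'(y^*)$ in $Q$. Then Theorems \ref{T1} and \ref{T2} hold with every multiplier at every local solution satisfying $(H4)$. The sign condition \eqref{sign} fails for this problem.}
\end{example}

\end{document}
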